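# The Price of Silent Clients in Cross-Device Federated Learning for General Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-device federated algorithms proceed without the clients that fail to respond, and rely on the responders being a random sample of the population. We show that for general smooth minimax problems this randomness can be worthless. Suppose that each player has $d$ parameters, that $k\le N/2$ of the $N$ clients are never heard, and that all other clients upload their entire loss functions. If $d\gtrsim k\ln(eN/k)$, the smallest attainable gradient norm is $\Theta(\min\{\sigma\sqrt{k/N},\,LRk/N\})$. Here $\sigma$, $L$ and $R$ bound the gradient dissimilarity, the smoothness and the radius of the problem. The answer is the same whether the silent clients are chosen by an adversary, by chance, or by the server itself. Nearly full aggregation is therefore necessary for large models. For an arbitrary law of availability, we show that the error is at least that caused by an adversary with $\Theta(d)$ bits of foresight about who will be silent. For independent clients with arbitrary response probabilities, we match this bound up to a square-root logarithm when $LR$ is not the binding constraint. The hard instances share a structural feature of federated GAN training: client data enter only through the maximizing player.

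## 1 Introduction

Minimax problems underlie generative adversarial networks (GANs), adversarially robust learning and AUC maximization. In cross-device Federated Learning (FL), they must be solved over a very large population of unreliable devices [1]. Deployed systems invite more devices than they need and continue with those that answer first [2].

Many federated minimax methods require *full aggregation*, that is, a message from every client. Xie et al. [3] removed this requirement with CDMA, whose server moves on once enough clients have responded. Their analysis assumes that responders are distributed like the population, and that the objective satisfies the Polyak-Łojasiewicz (PŁ) condition in the maximizing variable. The resulting bounds involve neither the number of clients nor the size of the model. The general problems that motivate CDMA, GAN training among them, need not satisfy the PŁ condition. This leaves open whether full aggregation can be avoided for such problems by any method.

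In this paper, we prove that for large models it essentially cannot, and we quantify the cost of the clients that are left out. At any fixed model, losing a random $1\%$ of the clients perturbs the average gradient by only $O(\sigma/\sqrt N)$. Yet if $d\gtrsim N$ and $LR\gtrsim\sigma$, the remaining $99\%$ do not suffice to find a point with gradient norm below a constant multiple of $\sigma$, however large $N$ is. Our contributions are as follows.

1. We determine the best attainable error, up to universal constants, when $k\le N/2$ clients are silent and $d\gtrsim k\ln(eN/k)$. It does not depend on who chooses the silent clients. For one silent client, $O(\ln N)$ parameters already produce the worst case.

2. We prove a lower bound for every law of availability, including correlated ones. If $h$ silent clients can be identified from $cd$ nats of information about the silent set, then the server fares no better than if an adversary had removed $h$ clients.

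3. For independent clients with arbitrary response probabilities, we reduce this bound to an explicit knapsack formula. We give an estimator that attains it up to a square-root logarithm when $LR$ is large enough.

The lower bounds rest on a family of games that hides exponentially many pieces of information *additively*. Each piece can then be entrusted to its own small group of clients, and a piece whose holders are all silent looks exactly like the solution.

**Notation.** We write $z=(x,y)$, $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ for Euclidean and operator norms. The normal cone of a convex set $B$ at $v$ is $N_B(v)$. Mutual information, in nats, is $I(\cdot\,;\cdot)$. The symbols $c$, $C$ and $d_0$ denote positive universal constants.

## 2 Related Works

**Federated minimax algorithms.** Guarantees for nonconvex federated minimax problems use dual structure such as concavity or the PŁ condition [3, 4]. Our hard instances lack this structure, so our results are consistent with those guarantees. They show that some such assumption is needed even with unlimited computation and communication.

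**Client unavailability.** Several methods tolerate intermittent participation in minimization problems [5, 6], and over-selection is known to be biased when device speed is correlated with data [7]. The closest result to ours is by Su et al. [8]. For an adversary that silences a fraction of the clients, they find an error floor whose square is proportional to that fraction. Our upper bound for adversarial silence is the same type of calculation. The new point is that the floor persists when silence is independent of the data, and even when the server controls it.

**Hardness of minimax optimization.** Finding first-order equilibria is computationally hard under joint constraints [9] and under product constraints [10], and it requires exponentially many queries [11]. These results do not limit a server that sees whole functions and has unlimited time, which is the global oracle model of Foster et al. [12].

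We borrow two ideas from this literature. The first is to hide a long path in a vector field [13], with nodes placed at the words of an error-correcting code [14]. The second is the gadget of Bernasconi and Castiglioni [10], also used in [11], which runs many copies of a fixed-point problem with staggered quadratic terms. The objective in [11] multiplies two hidden quantities and uses polynomially many copies. Ours is additive in the hidden quantities and uses a constant number of copies. Additivity is what allows different groups of clients to hold different pieces. Mutual information has previously been used to bound selection bias from above [15]; here it appears in a lower bound.

## 3 Problem Setting and Algorithm

We consider the unconstrained problem

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d}\Big\{f(x,y):=\frac1N\sum_{i=1}^N f_i(x,y)\Big\},\tag{1}$$

where $f_i$ is the loss of client $i$. The goal is a point $z$ with small $\|\nabla f(z)\|$. Let $\mathcal Z=\{\|x\|\le R,\ \|y\|\le R\}$.

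A client is *silent* if no message from it reaches the server during the whole run. Let $\mathcal K\subseteq[N]$ be the set of silent clients. The server receives $\mathcal K$ and the entire function $f_i$ for every $i\notin\mathcal K$. It may then perform any randomized computation. Lower bounds in this model hold for any number of rounds, any number of local steps and any message size. We study three ways of choosing $\mathcal K$.

1. *Adversarial silence.* An adversary who sees all losses picks $k$ clients.
2. *Random silence.* The set $\mathcal K$ is drawn from a known law, independently of the losses.
3. *Server-chosen silence.* The server reads $N-k$ clients one at a time. Each choice may depend on the losses already read.

Our upper bounds use two rules. The first, *responder averaging*, returns a stationary point in $\mathcal Z$ of the average of the received losses.

The second rule is for clients that are silent independently, with probabilities $q_1,\dots,q_N$. Put $\lambda_i=\ln(1/q_i)$. The rule combines inverse-probability weights [16] with clipping in the style of Catoni [17].

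> **Algorithm 1: Clipped reweighted search.**
> **Input:** a level $\bar h>0$ and a threshold $\lambda>0$.
> 1. Set $\bar\varepsilon=\sigma\sqrt{\bar h/N}$ and $\tau=\sigma\sqrt{N/\bar h}$. Let $\psi$ clip real numbers to $[-\tau,\tau]$.
> 2. Set $w_i=0$ for silent clients. For responders, set $w_i=1/(1-q_i)$ if $\lambda_i\ge\lambda$, and $w_i=1$ otherwise.
> 3. Take a smallest $(\bar\varepsilon/L)$-net $\mathcal N$ of $\mathcal Z$ and a smallest $\frac12$-net $\mathcal U$ of the unit sphere of $\mathbb R^{2d}$.
> 4. Return a point $z\in\mathcal N$ that minimizes $\max_{u\in\mathcal U}\frac1N\sum_i w_i\,\psi(\langle u,\nabla f_i(z)\rangle)$.

Both rules serve to locate the information-theoretic limit. Neither is computationally efficient.

## 4 Error Analysis

We state the main results here and defer the proofs to Appendix A. The first two assumptions are those of [3], stated for the client losses. The third guarantees that a stationary point exists.

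**Assumption 1 (Bounded gradient dissimilarity).** For all $z$, $\ \frac1N\sum_i\|\nabla f_i(z)-\nabla f(z)\|^2\le\sigma^2$.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Confinement).** For each $i$ and each $z\in\mathcal Z$, we have $\langle\nabla_xf_i(z),x\rangle\ge0$ if $\|x\|=R$, and $\langle\nabla_yf_i(z),y\rangle\le0$ if $\|y\|=R$.

The *error floor* $\mathcal E$ of a silence model is the infimum of all $\varepsilon$ for which some algorithm returns $z$ with $\|\nabla f(z)\|\le\varepsilon$, with probability at least $2/3$, on every instance satisfying Assumptions 1–3. For $h>0$, define

$$\Delta(h)=\min\Big\{\sigma\sqrt{h/N},\ LR\,h/N\Big\}.$$

All our lower bounds hold for instances of the form $f_i(x,y)=f^0(x,y)+\ell_i(y)$, with $f^0$ known to the server. Federated GAN objectives have this form, since real samples are seen only by the discriminator.

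### 4.1 Analysis of a Fixed Number of Silent Clients

**Theorem 1.** *Let $d\ge d_0$, $1\le k\le N$ and $k\ln(eN/k)\le cd$. Consider adversarial silence, server-chosen silence, or random silence with any law on sets of size $k$. In each model, $\mathcal E\ge c\,\Delta(k)$. If $k\le N/2$, responder averaging attains error $3\Delta(k)$ for every silent set of size $k$, so that*

$$\mathcal E=\Theta\big(\Delta(k)\big).$$

Since $k\ln(eN/k)\le N$, the dimension condition holds for every $k$ once $d\ge N/c$. This gives the following consequence.

**Corollary 1 (Nearly full aggregation is necessary).** *Let $d\ge\max\{d_0,N/c\}$ and $LR\varepsilon\ge\sigma^2$. Suppose that a protocol hears from at most $n$ clients, selected adaptively, and attains error $\varepsilon$ with probability $2/3$ on every instance. Then $n\ge(1-C\varepsilon^2/\sigma^2)N$.*

**Remark 1.** Structured problems behave very differently. Suppose that every $f_i$ is $\mu$-strongly convex–strongly concave, and that $\mathcal K$ is uniform among sets of size $k\le N/2$. At the solution of (1), the responders' average gradient has mean square at most $\sigma^2k/((N-k)(N-1))$. By strong monotonicity, responder averaging then has error $O((L/\mu)\,\sigma\sqrt k/N)$. For fixed $L/\mu$, this is smaller than $\sigma\sqrt{k/N}$ by a factor of order $\sqrt N$.

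### 4.2 Analysis of Arbitrary Availability Laws

When the model is too small for Theorem 1, it can still exploit part of the silent set. The next theorem measures this part by mutual information.

**Theorem 2.** *Let $d\ge d_0$, and let $\mathcal K$ have an arbitrary law. Let $\mathcal H$ be a random set, jointly distributed with $\mathcal K$, such that*

$$\mathcal H\subseteq\mathcal K\qquad\text{and}\qquad I(\mathcal H;\mathcal K)\le cd.$$

*For every $h\in[N]$ and every algorithm, there is an instance on which the algorithm attains error $c\,\Delta(h)$ with probability at most $\Pr[|\mathcal H|<h]+0.01$.*

One may view $\mathcal H$ as the choice of an adversary who learns $cd$ nats about the future silent set and must name only clients that will be silent. If the entropy of $\mathcal K$ is at most $cd$, we can take $\mathcal H=\mathcal K$. For example, if devices fail together in $G$ regions, then $d\ge CG$ parameters suffice to exploit every silent device, regardless of $N$.

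### 4.3 Analysis of Independent Clients

For independent clients, the relevant number of silent clients is the value of a fractional knapsack problem:

$$h_*=\max\Big\{\sum_i t_i\ :\ 0\le t_i\le q_i,\ \ \sum_i t_i\ln\frac1{q_i}\le d\Big\}.\tag{2}$$

The optimum takes the least available clients first, until the budget $d$ is spent.

**Theorem 3.** *Let $d\ge d_0$, and let the clients be silent independently with probabilities $q_i$. Put $\varepsilon_*=\sigma\sqrt{h_*/N}$ and $\ell=\ln(e+LR/\varepsilon_*)$.*

*(i) If $h_*\ge C$, then $\mathcal E\ge c\,\Delta(h_*)$.*

*(ii) If $0<C\ell h_*\le N$, then Algorithm 1 with suitable inputs gives $\mathcal E\le C\sqrt\ell\,\varepsilon_*$.*

*If both conditions hold and $LR\varepsilon_*\ge\sigma^2$, then $\Delta(h_*)=\varepsilon_*$ and the bounds match up to a factor $O(\sqrt\ell)$.*

**Remark 2.** If $d\ge N$, the budget in (2) is never binding and $h_*=\sum_iq_i$. Suppose that clients have independent response times, unrelated to their data, and that the server stops at a deadline. In the range of Theorem 3, it must then wait until all but an $O(\varepsilon^2/\sigma^2)$ fraction of the population is expected to have responded.

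Table 1 summarizes the results.

| Silence model | Condition | Error floor |
|---|---|---|
| $k\le N/2$ clients, chosen by adversary, chance or server | $k\ln(eN/k)\le cd$ | $\Theta(\Delta(k))$ |
| Any law | $I(\mathcal H;\mathcal K)\le cd$ and $\Pr[\lvert\mathcal H\rvert\ge h]\ge\frac12$ | $\Omega(\Delta(h))$ |
| Independent, probabilities $q_i$ | Theorem 3 | $\tilde\Theta(\sigma\sqrt{h_*/N})$ |
| Independent, $q_i\equiv q$ | Theorem 3 | $\tilde\Theta\big(\sigma\sqrt{\min\{q,\ d/(N\ln\frac1q)\}}\big)$ |

*Table 1: Error floors for general minimax problems. The symbol $\tilde\Theta$ hides the factor $\sqrt\ell$.*

## 5 Conclusion and Future Work

For general minimax problems, a large model removes the protection that random participation gives to structured problems. The error caused by silent clients depends on how many of them can be identified with $\Theta(d)$ bits, and no client selection rule avoids it in the range of Theorem 1.

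Several questions remain open. Theorem 3 leaves a factor $\sqrt\ell$, and its bounds need not match when $LR\varepsilon_*<\sigma^2$. For correlated laws of large entropy we have only a lower bound. Finally, the results are worst-case statements with unoptimized constants, and we do not know which neural architectures exhibit the effect.

## Appendix A: Deferred Analysis

### A.1 Discussion of Assumption 3

Assumption 3 says that neither player gains by leaving its ball. It holds for any loss with bounded gradient after adding a regularizer proportional to $\|x\|^2-\|y\|^2$, with $R$ large enough. It is preserved by averaging.

**Lemma 1.** *A continuously differentiable function $g$ that satisfies Assumption 3 has a stationary point in $\mathcal Z$.*

*Proof.* By Brouwer's theorem, the projected descent–ascent map has a fixed point in $\mathcal Z$. There $\nabla_xg=-\alpha x$ for some $\alpha\ge0$, and $\alpha>0$ requires $\|x\|=R$. Confinement forces $\alpha=0$. The same argument applies to $y$. ∎

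### A.2 A Family of Hard Games

A *successor map* on $[M]$ with *end* $j^*\in\{2,\dots,M\}$ is a bijection $P:[M]\setminus\{j^*\}\to[M]\setminus\{1\}$. Its *edges* are the pairs $j\to P(j)$.

**Proposition 1.** *There are universal constants $c_0>0$ and $C_0,R_0\ge1$ with the following property. For every $d\ge d_0$ there exist an integer $M\ge e^{c_0d}+2$, a function $g_0(x,y)$, functions $g_{jl}(y)$ for $j,l\in[M]$, and sets $\mathcal J(z)\subseteq[M]$ of size at most $C_0$, such that:*

*(G1) The function $g_0$ has a $C_0$-Lipschitz gradient and satisfies Assumption 3 with radius $R_0$. Each $g_{jl}$ is $C^2$, vanishes for $\|y\|\ge R_0/2$, and has gradient and Hessian of norm at most $C_0$.*

*(G2) For every successor map $P$, each $y$ lies in the support of at most $C_0$ of the functions $g_{j,P(j)}$.*

*(G3) Let $g_P=g_0+\sum_{j\ne j^*}g_{j,P(j)}$. If $\|\nabla g_P(z)\|\le c_0$, then $j^*\in\mathcal J(z)$.*

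The proof has three steps. We first build a vector field whose approximate zeros reveal $j^*$, and in which $P$ enters only through a potential. We then turn the field into a constrained game. Finally, we remove the constraints.

#### Step 1: A vector field

Fix an integer $m\ge2$ and let $M=2^m$. By a volume argument, the ball of radius $8$ in $\mathbb R^m$ contains points $\omega_1=0,\omega_2,\dots,\omega_M$ at mutual distance at least $4$. Node $j$ has *address* $a_j=(\omega_j,\omega_j)\in\mathbb R^{2m}$.

Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. In every dimension, let $\phi(a)=(1-\|a\|^2)_+^4$. The edge $j\to l$ follows the curve

$$\gamma_{jl}(t)=\big(\omega_j+S(t-2)(\omega_l-\omega_j),\ \ \omega_j+S(t-1)(\omega_l-\omega_j)\big).$$

This curve equals $a_j$ for $t\le1$ and $a_l$ for $t\ge3$. Its first half is $\omega_j$ for $t\le2$, and its second half is $\omega_l$ for $t\ge2$.

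A *state* is $v=(\zeta,a,b)\in\mathbb C\times\mathbb R^{2m}\times\mathbb R$, where we identify $\mathbb C$ with $\mathbb R^2$. Write $\zeta=re^{\mathrm i\pi t/4}$ with $t\in[2,10)$. A *lift* of $t$ is a number $t'\in(-1,9)$ with $t'\equiv t \pmod 8$. Define the planar sets

$$\Omega=\{r<2\}\cup\{r<5,\ 3<t<9\},\qquad \Omega_1=\{r\le1\}\cup\{r\le4,\ 4\le t\le8\}.$$

Fix smooth functions $e_1,e_2,E$ with values in $[0,1]$ such that:

- $e_1=1$ on $[3,4]$, with compact support in $(2,5)$;
- $e_2=1$ on $[0,8]$, with compact support in $(-1,9)$;
- $E=1$ on $\Omega_1$, with compact support in $\Omega$.

The hidden information enters through the potential

$$U_P(v)=\tfrac12b^2-b\sum_{j\ne j^*}\beta_{j,P(j)}(\zeta,a)-E(\zeta)\phi(a)+\tfrac12\phi(\zeta)\|a\|^2,$$

$$\beta_{jl}(\zeta,a)=e_1(r)\sum_{\text{lifts }t'}e_2(t')\,\phi\big(a-\gamma_{jl}(t')\big).$$

The planar part of the field does not depend on $P$. Define

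$$\Lambda_1=\zeta\,e^{-2\pi\mathrm i\,S(4-r)},\qquad \Lambda_2=\exp\Big(\frac{\mathrm i\pi}4\,S(2r-1)\,\big[t-8\,S(4-r)\,S(t-5)\big]\Big).$$

The function $\Lambda_1$ is smooth and equals $\zeta$ unless $3<r<4$. The function $\Lambda_2$ has modulus one. It is smooth on $\Omega$, because for $r<3$ the bracket extends smoothly across the ray $t=2$. Set

$$\Gamma(\zeta,b,\rho)=\rho\Lambda_2+(1-\rho)\big[(1-S(b))\,\zeta+S(b)\Lambda_1\big],$$

$$\Lambda(v)=\Gamma\big(\zeta,b,E(\zeta)\phi(a)\big),\qquad V_P=(\Lambda,\ \nabla_{a,b}U_P).$$

We work on $B=[-6,6]^2\times\{\|a\|\le13\}\times[-1,3]$, whose diameter is less than $32$. A state *points to* node $j$ if $\|a-a_j\|\le1$. Each state points to at most one node.

**Lemma 2.** *For every successor map $P$, the following hold.*

*(i) Each state lies in the support of at most two of the functions $\beta_{j,P(j)}$. On every fixed ball, $U_P$, $\Lambda$ and each $\beta_{jl}$ have derivatives up to order three bounded independently of $m$ and $P$.*

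*(ii) For $v\in B$ and $\nu\in N_B(v)$, each of the three blocks of $V_P(v)$ has nonnegative inner product with the corresponding block of $\nu$. Also, $\Lambda(v)=\zeta$ when $\zeta$ is on the boundary of the square.*

*(iii) There is a universal $c_1\in(0,1)$ such that every $v\in B$ with $\|V_P(v)\|\le c_1$ points to $j^*$.*

*Proof.* Fix $\zeta$. If $2<r<5$, each edge $j\to l$ and each lift $t'$ contribute an *edge well* with center $\gamma_{jl}(t')$ and depth $e_1(r)e_2(t')$. If $\zeta\in\Omega$, there is also a *public well* with center $0$ and depth $E(\zeta)$.

Any two centers either coincide or are at least $4$ apart, and at most two edge wells share a center. For $r\le2$ there is only the public well. For $r>2$ and $3<t<9$, all centers are addresses, and each node has at most one incoming and one outgoing edge. In the remaining case, $\zeta\notin\Omega$ and there is a single lift, which lies in $[1,3]$. Distinct edges have distinct tails and distinct heads, so their centers differ by at least $4$ in one half.

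This proves the first claim in (i). The second follows because $\phi$ and $\gamma_{jl}$ have derivatives up to order three bounded independently of the dimension.

For (ii), on the boundary of the square we have $E=0$ and $\Lambda_1=\zeta$, so $\Lambda=\zeta$. At $\|a\|=13$ all wells vanish, so $\nabla_aU_P=\phi(\zeta)a$. Finally, $\partial_bU_P=b-\sum_j\beta_{j,P(j)}$, and the sum lies in $[0,2]$.

For (iii), let $\gamma$ be a center. Let $A\in[0,2]$ be the total depth of the edge wells at $\gamma$. Let $A_0=E(\zeta)$ if $\gamma=0$, and $A_0=0$ otherwise. We claim that

$$|\Gamma(\zeta,A,A_0)|\ge1\qquad\text{unless }\gamma=a_{j^*}.\tag{3}$$

If $A_0=1$, then $\Gamma=\Lambda_2$ and the claim holds. This includes the case $r\le1$. Now assume $A_0<1$, $r>1$ and $\gamma\ne a_{j^*}$. There are four cases.

- *Suppose $r\notin(3,4)$.* Then $\Lambda_1=\zeta$. If $A_0>0$, then $\zeta\notin\Omega_1$, so $r>4$ or $t\notin[4,8]$. Either way $\Lambda_2=\zeta/r$. Hence $\Gamma$ is a convex combination of $\zeta$ and $\zeta/r$.

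- *Suppose $3<r<4$ and $\gamma\ne0$.* Then $A_0=0$, and $\gamma$ is the center of an edge well with some lift $t'$. If $t'\in[0,8]$, this well has depth one. If $t'\in(8,9)$, then $\gamma=a_l$ with $l\ne j^*$, and the edge leaving $l$ has a well of depth one at $\gamma$. If $t'\in(-1,0)$, then $\gamma=a_j$ with $j\ne1$, and the edge entering $j$ has such a well. Thus $A\ge1$ and $\Gamma=\Lambda_1$.

- *Suppose $3<r<4$, $\gamma=0$ and $t<4$.* The only lift is $t\ge2$. No edge enters node $1$, so $A=0$. Also $\Lambda_2=\zeta/r$. Hence $\Gamma$ is a convex combination of $\zeta$ and $\zeta/r$.

- *Suppose $3<r<4$, $\gamma=0$ and $t>8$.* If $t<9$, the edge leaving node $1$ has a well of depth one at $0$. If $t\ge9$, there is no public well and every edge well has depth one. Thus $A\ge1$. Also $\Lambda_2=\Lambda_1/r$. Hence $\Gamma$ is a convex combination of $\Lambda_1$ and $\Lambda_1/r$.

The case $3<r<4$, $\gamma=0$, $t\in[4,8]$ has $A_0=1$. This proves (3).

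Now let $v\in B$ satisfy $\|V_P(v)\|\le\varepsilon$, with $\varepsilon$ small. Let $\gamma$ be the center at distance $s<1$ from $a$. If there is none, put $s=1$ and $A=A_0=0$. Write $\varphi=(1-s^2)^4$ and $\rho=E(\zeta)\phi(a)=A_0\varphi$. Then

$$|b-A\varphi|\le\varepsilon,\qquad \big\|8(bA+A_0)(1-s^2)^3(a-\gamma)+\phi(\zeta)\,a\big\|\le\varepsilon.$$

The term $\phi(\zeta)a$ is present only for $r<1$. In that case $A=0$, and both terms are nonnegative multiples of $a$.

If $r\le\frac12$, it follows that $\|a\|\le4\varepsilon$, so $s\le4\varepsilon$. If $r>\frac12$, we drop the second term and substitute for $b$, obtaining

$$s\big((A\varphi)^2+A_0\varphi\big)\le3\varepsilon .$$

Hence one of two alternatives holds.

In the first, $r>\frac12$ and $(b,\rho)=O(\varepsilon^{1/4})$. Since $\Gamma$ is Lipschitz in $(b,\rho)$, this gives $|\Lambda(v)|\ge\frac12-O(\varepsilon^{1/4})$, which is impossible for small $\varepsilon$.

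In the second, $s\le\sqrt\varepsilon$, so $(b,\rho)=(A,A_0)+O(\varepsilon)$. Then $|\Gamma(\zeta,A,A_0)|=O(\varepsilon)$, and (3) gives $\gamma=a_{j^*}$. All implied constants are universal. ∎

#### Step 2: A constrained game

The $(a,b)$ part of $V_P$ is a gradient, so the minimizing player can follow it directly. Only the planar part $\Lambda$ must be simulated. We use one copy of the gadget of [10] for each direction $u\in\{(\pm1,0),(0,\pm1)\}$.

Let $\eta,\delta\in(0,1]$ and $T\ge1$ be constants chosen below, and put $n_0=\lceil7T/\delta\rceil$. Note that $\delta(2n_0+1)\le17T$. The minimizing player holds a state $v\in B$ and states $p_{u,n}\in B$ for $|n|\le n_0$. The maximizing player holds states $p'_{u,n}\in B$. Collect these variables as $\xi\in X$ and $\xi'\in Y$, where $X$ and $Y$ are powers of $B$. Define

$$s_{u,n}=p_{u,n}-p'_{u,n},\qquad \mu_{u,n}=T\langle\zeta,u\rangle-n\delta,\qquad \theta_u=S\big(4\langle\Lambda(v),u\rangle/c_1\big),$$

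where $\zeta$ is the planar part of $v$. The game is

$$F_P(\xi,\xi')=\eta\,U_P(v)+\frac\delta T\sum_{u,n}\Big[\theta_u\,\langle s_{u,n},V_P(p_{u,n})\rangle+\mu_{u,n}\|s_{u,n}\|^2\Big].$$

A point of $X\times Y$ is an *$\varepsilon$-equilibrium* if there are $\nu\in N_X(\xi)$ and $\nu'\in N_Y(\xi')$ with $\|\nabla_\xi F_P+\nu\|\le\varepsilon$ and $\|-\nabla_{\xi'}F_P+\nu'\|\le\varepsilon$.

**Lemma 3.** *There are universal choices of $\eta,\delta,T$ and $\varepsilon_0>0$ such that, at every $\varepsilon_0$-equilibrium, one of the states in $\xi$ points to $j^*$.*

*Proof.* Suppose that none does. Let $C_1\ge1$ bound $\|V_P\|$, $\|DV_P\|$ and $\|\nabla U_P\|$ on $B$. Put $\varepsilon'=T\varepsilon_0/\delta$ and assume $\varepsilon'\le c_1/2$. The constants $c_2,C_2,C_3$ below do not depend on $\eta,\delta,T$.

*One pair of states.* Drop the indices $u,n$. The equilibrium conditions give $\nu\in N_B(p)$ and $\nu'\in N_B(p')$ with

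$$\|\theta V_P(p)+\theta DV_P(p)^{\top}s+2\mu s+\nu\|\le\varepsilon',\qquad \|\theta V_P(p)+2\mu s+\nu'\|\le\varepsilon'.\tag{4}$$

We have $\langle\nu,s\rangle\ge0\ge\langle\nu',s\rangle$. Taking inner products with $s$ in both inequalities gives

$$2|\mu|\,\|s\|\le\varepsilon'+33\,C_1\theta.\tag{5}$$

Now suppose $\theta=1$ and $|\mu|\le1$. By Lemma 2(ii)–(iii) and the first inequality in (4),

$$c_1<\|V_P(p)\|\le\|V_P(p)+\nu\|\le\varepsilon'+(C_1+2)\|s\|.$$

Hence $\|s\|\ge c_2:=c_1/(2C_1+4)$.

*One direction.* Let $W_u=\delta\sum_n\|s_{u,n}\|^2$. The numbers $\mu_{u,n}$ form a progression with spacing $\delta$. We obtain three bounds.

- By (5), $\|s_{u,n}\|\le\min\{32,\,17C_1/|\mu_{u,n}|\}$. Comparison with an integral gives $W_u\le C_2$.
- If $\theta_u=1$, then $W_u\ge c_2^2$, because at least $1/\delta$ indices satisfy $|\mu_{u,n}|\le1$.
- If $\theta_u=0$, then $W_u\le1024\,\delta+17T(\varepsilon'/\delta)^2$. This follows from (5), because at most one index satisfies $|\mu_{u,n}|<\delta/2$.

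Let $Q_u=\frac\delta T\sum_n\langle s_{u,n},V_P(p_{u,n})\rangle$. By Cauchy–Schwarz, $|Q_u|\le C_1\sqrt{17C_2/T}$. Therefore

$$\nabla_vF_P=\eta\nabla U_P(v)+\sum_uW_u\,(u,0,0)+\sum_uQ_u\nabla\theta_u,\qquad \Big\|\sum_uQ_u\nabla\theta_u\Big\|\le\frac{C_3}{\sqrt T}.\tag{6}$$

*Choice of constants.* Set $\eta=c_2^2/(8C_1)$ and $\delta=c_2^2/8192$. Choose $T$ so that $C_3/\sqrt T\le\min\{c_2^2/8,\ \eta c_1/4\}$. Then choose $\varepsilon_0$ below the same minimum, and small enough that $\varepsilon'\le c_1/2$ and $17T(\varepsilon'/\delta)^2\le c_2^2/8$.

*The state $v$.* The $(a,b)$ part of (6) and Lemma 2(ii) give

$$\eta\|\nabla_{a,b}U_P(v)\|\le\varepsilon_0+C_3/\sqrt T\le\eta c_1/2.$$

Since $\|V_P(v)\|>c_1$, we get $|\Lambda(v)|\ge c_1/2$. So $\langle\Lambda(v),u\rangle\ge c_1/4$ for some direction $u$. For this direction, $\theta_u=1$ and $\theta_{-u}=0$.

Moreover $\langle\zeta,u\rangle\ne-6$, because $\Lambda=\zeta$ on that side of the square. The normal vector at $v$ thus has a nonnegative component along $(u,0,0)$. Taking this component in (6) gives

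$$\varepsilon_0\ \ge\ W_u-W_{-u}-\eta C_1-C_3/\sqrt T\ \ge\ c_2^2/2.$$

This contradicts $\varepsilon_0\le c_2^2/8$. ∎

#### Step 3: Proof of Proposition 1

The game has a universal number of states. Hence $X\times Y$ lies in a centered ball of universal radius $R_1\ge2$. Choose $m$ as large as possible subject to $\dim\xi+\dim\xi'\le d$. Then $m\ge cd$ for $d\ge d_0$.

Pad $\xi'$ with dummy coordinates so that $y=(\xi,\xi')\in\mathbb R^d$, and replace $Y$ by $Y\times\{0\}$. Write $x=(2x_1,2x_2)$ with $\dim x_1=\dim\xi$.

Let $\chi(y)$ be a smooth radial cutoff that equals $1$ for $\|y\|\le R_1+1$ and $0$ for $\|y\|\ge R_1+2$. Put $\tilde F_P=\chi F_P$. By Lemma 2(i), its gradient and Hessian are bounded by a universal constant $C_4$. For a large constant $\kappa$, define

$$g_P(x,y)=\tilde F_P(y)+\kappa\Big[2\operatorname{dist}^2(x_1,X)+\tfrac32\|x_2\|^2-\tfrac12\|\xi-x_1\|^2-\tfrac12\operatorname{dist}^2(\xi',Y)\Big].$$

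*Properties (G1) and (G2).* Both $U_P$ and $V_P$ are affine in the functions $\beta_{jl}$, and $\theta_u$ does not depend on $P$. Hence $g_P=g_0+\sum_jg_{j,P(j)}$, where $g_{jl}(y)$ collects the terms containing $\beta_{jl}$. A point $y$ lies in the support of $g_{jl}$ only if one of the states in $\xi$ lies in the support of $\beta_{jl}$. So Lemma 2(i) gives (G2) and the derivative bounds in (G1).

Let $\bar x$ and $\bar\xi'$ be the projections of $x_1$ onto $X$ and of $\xi'$ onto $Y$. Take $R_0=8R_1$. For $\|x\|=R_0\ge\|y\|$,

$$\langle\nabla_xg_0,x\rangle=\kappa\big[\tfrac34R_0^2+\langle\xi-4\bar x,x_1\rangle\big]\ge\kappa R_0\big(\tfrac14R_0-2R_1\big)=0 .$$

For $\|y\|=R_0\ge\|x\|$, the cutoff vanishes and

$$-\langle\nabla_yg_0,y\rangle=\kappa\big[R_0^2-\langle x_1,\xi\rangle-\langle\bar\xi',\xi'\rangle\big]\ge\kappa R_0\big(\tfrac12R_0-R_1\big)\ge0 .$$

This completes (G1).

*Property (G3).* Suppose $\|\nabla g_P(z)\|\le c_0\le1$. Put $\nu=4\kappa(x_1-\bar x)\in N_X(\bar x)$ and $\nu'=\kappa(\xi'-\bar\xi')\in N_Y(\bar\xi')$. The quantities $\nabla_\xi g_P$, $\ \nabla_\xi g_P+\nabla_{x_1}g_P$ and $\nabla_{\xi'}g_P$ give, respectively,

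$$\kappa\|\xi-x_1\|\le C_4+1,\qquad \|\nabla_\xi\tilde F_P(y)+\nu\|\le3c_0,\qquad \|-\nabla_{\xi'}\tilde F_P(y)+\nu'\|\le c_0 .$$

It follows that $y$ is within $3(C_4+1)/\kappa$ of $(\bar x,\bar\xi')$. Thus $(\bar x,\bar\xi')$ is an equilibrium of $F_P$ with accuracy $3c_0+3C_4(C_4+1)/\kappa$. For $\kappa$ large and $c_0$ small, this is at most $\varepsilon_0$.

Let $\mathcal J(z)$ be the set of nodes to which some state in $\bar x$ points. This set has universally bounded size and does not depend on $P$. By Lemma 3, it contains $j^*$. ∎

### A.3 Distributing the Game among Clients

Let $\mathcal Q$ be a law on the subsets of $[N]$ of size $h$. We draw a random instance as follows. Choose $j^*$ uniformly from $\{2,\dots,M\}$, and choose $P$ uniformly among the successor maps with that end. For each $j\ne j^*$, independently draw a set of *holders* $H_j\sim\mathcal Q$. Put $\varrho=R/R_0$ and

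$$f_i(z)=\alpha\varrho\Big[g_0+\frac Nh\sum_{j\ne j^*:\ i\in H_j}g_{j,P(j)}\Big](z/\varrho),\qquad \alpha=\frac{\Delta(h)}{2C_0^2R_0}.\tag{7}$$

Call a node $j\ne j^*$ *exposed* if $j=1$ or $H_j\not\subseteq\mathcal K$. Let $J$ be the set of all other nodes, including $j^*$.

**Lemma 4.** *Every instance (7) satisfies Assumptions 1–3. Under random or server-chosen silence, every algorithm attains error $c_0\alpha$ with probability at most $\mathbb E\min\{1,\,C_0/|J|\}$.*

*Proof.* The average of (7) is $f(z)=\alpha\varrho\,g_P(z/\varrho)$.

At each point, at most $C_0$ edge functions have nonzero gradient, and each is held by a fraction $h/N$ of the clients. By Minkowski's inequality, the gradient dissimilarity is at most $\alpha C_0^2\sqrt{N/h}\le\sigma$. The smoothness constant is at most $2C_0^2(N/h)\,\alpha/\varrho\le L$. Confinement follows from (G1), because the edge functions do not depend on $x$ and vanish near $\|y\|=R_0$.

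Fix the algorithm's internal randomness. For a given set $\mathcal K$, define the *view* to be the list of triples $(j,P(j),H_j)$ over all exposed nodes. The view determines $J$ and every $f_i$ with $i\notin\mathcal K$. For each $j\in J$, the probability of obtaining this view together with $j^*=j$ is

$$\frac1{M-1}\cdot\frac{(|J|-1)!}{(M-1)!}\cdot\mathcal Q\{H\subseteq\mathcal K\}^{|J|-1}\prod_{l\text{ exposed}}\mathcal Q(H_l).$$

This expression does not depend on $j$.

Under random silence, $\mathcal K$ is independent of the instance. Under server-chosen silence, the event that the server leaves exactly $\mathcal K$ unread is determined by the losses outside $\mathcal K$, and hence by the view. In both cases, $j^*$ is uniform on $J$ given $\mathcal K$ and the view.

The output $z$ is a function of $\mathcal K$ and the view. By (G3), success requires $j^*\in\mathcal J(z/\varrho)$, which is a set of at most $C_0$ nodes. ∎

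### A.4 Proofs of the Results in Section 4.1

*Proof of Theorem 1.* A server that chooses whom to read can imitate any law on sets of size $k$, and so can an adversary. It therefore suffices to prove the lower bound for server-chosen silence and the upper bound for adversarial silence.

For the lower bound, take $h=k$ and let $\mathcal Q$ be uniform. With $c\le c_0/2$, the hypothesis gives $\binom Nk\le e^{c_0d/2}$. Each set of size $k$ is the holder set of a binomial number of nodes $j\notin\{1,j^*\}$, with mean at least $e^{c_0d/2}$.

By Chernoff's inequality and a union bound, all these numbers exceed half their mean, except with probability $e^{c_0d/2}\exp(-e^{c_0d/2}/8)$. On this event, $|J|\ge e^{c_0d/2}/2$ whichever set the server leaves unread. By Lemma 4, the success probability is below $2/3$ for $d\ge d_0$.

For the upper bound, Lemma 1 gives a point $\hat z\in\mathcal Z$ with $\sum_{i\notin\mathcal K}\nabla f_i(\hat z)=0$. Each $f_i$ also has a stationary point in $\mathcal Z$, so $\|\nabla f_i(\hat z)\|\le3LR$. Hence $\|\nabla f(\hat z)\|\le3LRk/N$. Moreover,

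$$(N-k)\,\nabla f(\hat z)=\sum_{i\in\mathcal K}\big(\nabla f_i(\hat z)-\nabla f(\hat z)\big).$$

By Cauchy–Schwarz, the right side has norm at most $\sigma\sqrt{kN}$. For $k\le N/2$, this gives $\|\nabla f(\hat z)\|\le2\sigma\sqrt{k/N}$. ∎

*Proof of Corollary 1.* Suppose $k=N-n>C\varepsilon^2N/\sigma^2$ with $C\ge1$. Since $LR\varepsilon\ge\sigma^2$, we have $\Delta(k)>\sqrt C\,\varepsilon$. For $C$ large, this contradicts Theorem 1. ∎

### A.5 Proof of the Result in Section 4.2

*Proof of Theorem 2.* We may assume $\Pr[|\mathcal H|\ge h]>0$. Let $\mathcal Q$ be the law of the $h$ smallest elements of $\mathcal H$, conditioned on $|\mathcal H|\ge h$. Put $\pi(\mathcal K)=\mathcal Q\{H\subseteq\mathcal K\}$.

Given $\mathcal K$, the number $|J|-1$ is binomial with parameters $M-2$ and $\pi(\mathcal K)$. Therefore

$$\mathbb E\big[\,1/|J|\ \big|\ \mathcal K\,\big]\le\frac1{(M-1)\,\pi(\mathcal K)}.\tag{8}$$

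Let $\gamma=c_0d/2$ and consider the event

$$\mathcal A=\{|\mathcal H|\ge h,\ \ \mathcal H\subseteq\mathcal K,\ \ \pi(\mathcal K)<e^{-\gamma}\}.$$

If $\mathcal H$ and $\mathcal K$ were independent with the same marginals, $\mathcal A$ would have probability at most $e^{-\gamma}$. Applying the data-processing inequality to the indicator of $\mathcal A$ gives

$$I(\mathcal H;\mathcal K)\ge\gamma\Pr[\mathcal A]-\ln2 .$$

Under the joint law, $\mathcal H\subseteq\mathcal K$ always holds. Hence

$$\Pr[\pi(\mathcal K)<e^{-\gamma}]\le\Pr[|\mathcal H|<h]+(cd+\ln2)/\gamma .$$

By Lemma 4 and (8), the success probability on the random instance is at most

$$\Pr[|\mathcal H|<h]+(cd+\ln2)/\gamma+C_0e^{-c_0d/2}.$$

For $c$ small and $d\ge d_0$, the last two terms sum to at most $0.01$. Some fixed instance is at least as hard as the random one. ∎

### A.6 Proofs of the Results in Section 4.3

*Proof of Theorem 3(i).* Let $t$ be $c'$ times an optimal solution of (2), for a small constant $c'\le1/2$. Put each silent client $i$ into $\mathcal H$ independently with probability $t_i/q_i$.

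The pairs of indicators $(\mathbf 1[i\in\mathcal H],\mathbf 1[i\in\mathcal K])$ are independent across clients, so their mutual informations add. Clients with $q_i\in\{0,1\}$ contribute nothing. For any other client, bounding the binary relative entropy by the $\chi^2$-divergence shows that the contribution is

$$t_i\lambda_i+(1-t_i)\,\mathrm{KL}\Big(\frac{q_i-t_i}{1-t_i}\,\Big\|\,q_i\Big)\le t_i\lambda_i+\frac{t_i^2(1-q_i)}{q_i(1-t_i)}\le2t_i\lambda_i .$$

Here we used $t_i\le q_i/2$ and $1-q_i\le\lambda_i$. Thus $I(\mathcal H;\mathcal K)\le2c'd$.

The size $|\mathcal H|$ has mean $c'h_*$ and variance at most its mean. By Chebyshev's inequality, $\Pr[|\mathcal H|<c'h_*/2]\le0.1$ when $h_*\ge40/c'$. Theorem 2 with $h=\lceil c'h_*/2\rceil$ completes the proof. ∎

*Proof of Theorem 3(ii).* Run Algorithm 1 with $\lambda=d/(2h_*)$ and $\bar h=C'\ell h_*$, for a large constant $C'$. The hypothesis allows us to assume $38\bar\varepsilon\le\sigma$. Note that $\sigma^2/\tau=\bar\varepsilon$ and $\tau\bar h=N\bar\varepsilon$.

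Fix $(z,u)\in\mathcal N\times\mathcal U$. Put $r_i=\langle u,\nabla f_i(z)-\nabla f(z)\rangle$ and

$$\Psi(s)=\frac1N\sum_iw_i\,\psi(r_i+s).$$

The function $\Psi$ is nondecreasing, and the score of $(z,u)$ in Algorithm 1 is $\Psi(\langle u,\nabla f(z)\rangle)$. For fixed $s$ with $|s|\le\sigma$, we have $\sum_i(r_i+s)^2\le2N\sigma^2$. We split $\Psi(s)-s$ into three parts.

*Clipping.* Since $|\psi(r)-r|\le r^2/\tau$ and $\sum_ir_i=0$,

$$\Big|\frac1N\sum_i\psi(r_i+s)-s\Big|\le2\bar\varepsilon .$$

*Clients with $\lambda_i<\lambda$.* These clients satisfy $\sum q_i\le2h_*$. Otherwise they would support a feasible point of (2) with value $2h_*$. By Markov's inequality, at most $12h_*$ of them are silent with probability at least $5/6$. On this single event, their contribution to $\frac1N\sum_i(w_i-1)\psi(r_i+s)$ has magnitude at most $12h_*\tau/N\le12\bar\varepsilon$, for all $z$, $u$ and $s$.

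*Clients with $\lambda_i\ge\lambda$.* The variable $w_i-1$ has mean zero. It equals $-1$ with probability $q_i$, and otherwise equals $q_i/(1-q_i)\le1/\lambda_i$. For $|\vartheta|\le\lambda/2$, Taylor's formula gives

$$\mathbb E\,e^{\vartheta(w_i-1)}\le1+\frac{\vartheta^2}2\Big(e^{-\lambda_i/2}+\frac{e^{1/2}}{\lambda_i}\Big)\le\exp\Big(\frac{1.2\,\vartheta^2}{\lambda}\Big).$$

Apply this with $\vartheta=\pm\lambda\,\psi(r_i+s)/(2\tau)$. By Chernoff's method, the contribution of these clients exceeds $4\bar\varepsilon$ in magnitude with probability at most

$$2\exp(-2\lambda\bar h+0.6\lambda\bar h)=2e^{-0.7C'\ell d}.$$

*Conclusion.* We have $|\mathcal N|\,|\mathcal U|\le(5+15LR/\bar\varepsilon)^{2d}$. For $C'$ large, a union bound shows that the following holds with probability at least $2/3$:

$$|\Psi(s)-s|\le18\bar\varepsilon\qquad\text{for all }(z,u)\in\mathcal N\times\mathcal U\text{ and }s\in\{\bar\varepsilon,38\bar\varepsilon\}.$$

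By Lemma 1, some net point has $\|\nabla f\|\le\bar\varepsilon$. By monotonicity, all its scores are at most $19\bar\varepsilon$. A net point with $\|\nabla f\|\ge76\bar\varepsilon$ satisfies $\langle u,\nabla f\rangle\ge38\bar\varepsilon$ for some $u\in\mathcal U$, so one of its scores is at least $20\bar\varepsilon$. The output therefore satisfies

$$\|\nabla f(z)\|<76\,\bar\varepsilon=76\sqrt{C'\ell}\;\varepsilon_*. \qquad ∎$$
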